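\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\title{Minimax analysis of first-passage regression discontinuity designs with censored outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In medical practice, a biomarker is often measured repeatedly, and treatment starts when it first reaches a cutoff. When visits are frequent, all treated patients start at nearly the same reading, and the comparison that underlies the regression discontinuity (RD) design disappears. We determine, up to constants, the minimax risk for the effect on survival of moving the cutoff, for a diffusion-type biomarker under a continuity condition. The result holds simultaneously in the sample size, the censoring probability, the number of visits and the size of the move. The marginal effect can be estimated at the one-visit rate for any number of visits, including continuous monitoring. Every estimator that ignores readings taken after treatment fails to do so. Under continuous monitoring, data collected at one cutoff identify survival under every lower cutoff, and identify the effect of an increase by $\eps$ up to an error of exact order $\eps^3$. The optimal estimator is an explicit reweighting of the Kaplan--Meier estimator.
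\end{abstract}

\section{Introduction}
When a clinical guideline assigns treatment by a cutoff, the practical question is what would happen if the cutoff were moved. Weighting methods for comparing rules on when to start treatment (Cain et al. 2010) need some patients to follow each rule. If the guideline is obeyed, there are no such patients for any rule but the current one.

The regression discontinuity (RD) design of Thistlethwaite and Campbell (1960) gives a local answer when the cutoff is applied once. Hahn, Todd and Van der Klaauw (2001) establish identification under continuity, and Calonico, Cattaneo and Titiunik (2014) develop inference. Dong and Lewbel (2015) study small changes of the cutoff. Larger changes have required further information, such as covariates that make the forcing variable ignorable (Angrist and Rokkanen, 2015) or a known distribution of measurement error (Eckles et al. 2025).

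For censored outcomes, Cho, Hu and Ghosh (2019) combine local linear regression with censoring unbiased transformations. Stoltenberg (2022) treats hazards, and Schuessler et al. (2026) allow censoring to depend nonparametrically on covariates. These papers use one reading of the forcing variable. The motivating studies have many. In the Prostate, Lung, Colorectal and Ovarian screening trial, a man was referred for biopsy if his prostate-specific antigen reached 4.0 ng/ml at any annual screen. Cho, Hu and Ghosh (2019) point this out and restrict their analysis to the reading at entry. Hospital alert scores are recomputed many times during a stay, and Hait (2026) shows that using their maximum as the forcing variable can give a biased answer.

Repeated assignment is studied by Cellini, Ferreira and Rothstein (2010) and Hsu and Shen (2024). The closest work to ours is Ghosh and Wager (2025). For a fixed discrete schedule of visits and very general dynamics, they identify the derivative of the mean outcome with respect to the cutoff. They estimate the corresponding marginal policy effect at rate $n^{-2/5}$ under second-order smoothness. Their method pools comparisons of readings just above and just below the cutoff. It leaves open what can be learned when visits are frequent, or when the change of the cutoff is not infinitesimal.

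In this paper we answer both questions for a diffusion-type biomarker. Suppose there are $m\le\infty$ visits, and let $N$ be the sample size times the probability that censoring occurs after the horizon of interest. Under a Lipschitz condition, the minimax risk for the effect of moving the cutoff by $\eps$ has order
\begin{align*}
&\frac{\eps}{N^{1/3}}+\frac{\eps^2}{\sqrt m}+\eps^3 &&\text{for an increase,}\\
&\frac{\eps^3}{\log(1+N^{1/3}\eps^2)}+\min\Big\{\frac{\eps^2}{\sqrt m},\frac{\eps}{m}\Big\} &&\text{for a decrease.}
\end{align*}
For $m=1$ both reduce to the familiar $\eps N^{-1/3}+\eps^2$. Thus frequent visits cost nothing in statistical error, and they reduce the error of extrapolation, to zero in one direction. To obtain these gains one must use the readings taken \emph{after} treatment has started. Without them the marginal effect cannot be estimated consistently once $m$ is of order $N$.

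Section 2 reviews the design with one visit. Section 3 gives the data structure and assumptions. Section 4 presents the estimator and the main results. Section 5 verifies the assumptions for joint models with an unmeasured frailty, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

\section{Review of the RD design with one visit}
Let the forcing variable have density $p$. Let $S^{(1)}(w)$ and $S^{(0)}(w)$ be the probabilities of surviving a fixed horizon with and without treatment, given the reading $w$. Survival under the cutoff $v$ is
\[
S(v)=\int_{w<v}S^{(0)}(w)p(w)\,dw+\int_{w\ge v}S^{(1)}(w)p(w)\,dw .
\]
The usual RD effect at the current cutoff $c$ is therefore $-S'(c)/p(c)$. If $pS^{(0)}$ and $pS^{(1)}$ are Lipschitz, one-sided averages estimate $S'(c)$ at rate $n^{-1/3}$. Extrapolating to $c\pm\eps$ adds an error of order $\eps^2$, because one of the two integrands is never observed between the two cutoffs.

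With $m$ visits, $S'(c)$ is a sum of $m$ such contrasts (Ghosh and Wager, 2025). For a biomarker that moves like a diffusion, the reading that triggers treatment exceeds the cutoff by only about $m^{-1/2}$. In the limit there are no triggering readings above the cutoff to compare with those below it.

\section{Extension of RD designs to repeated screening: data structure and assumptions}
Let $m\in\{1,2,\ldots,\infty\}$ and $\delta=1/m$. The visit times are $\TT=\{0,\delta,2\delta,\ldots,1\}$, or $\TT=[0,1]$ if $m=\infty$. A path $w=(w_t)_{t\in\TT}$ is measured from baseline, so $w_0=0$, and is continuous if $m=\infty$. Maxima of paths are always taken over visit times. Let $\nu$ be the uniform distribution on $\TT\setminus\{0\}$, and define
\[
\|w\|=|w_1|+\int|w_t|\,d\nu(t),\qquad \tau_b(w)=\min\{t\in\TT:w_t\ge b_t\}.
\]
Here $b$ is a positive constant or a positive continuous function of time, and $\min\emptyset=\infty$. We write $B$ for a standard Brownian motion observed on $\TT$.

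Let $W^{(s)}$ and $T^{(s)}$ be the potential biomarker path and failure time if treatment starts at the visit $s>0$, with $s=\infty$ for no treatment. Treatment does not affect the past: $W^{(s)}_t=W^{(\infty)}_t$ for $t\le s$, and $T^{(s)}\wedge s=T^{(\infty)}\wedge s$. Values of the path after failure play no role. Under the cutoff $v$, treatment starts at $s=\tau_v(W^{(\infty)})$, and we denote the resulting pair by $(W^{[v]},T^{[v]})$.

The data come from one cutoff $c>0$. Let $(W,T)=(W^{[c]},T^{[c]})$, let $C$ be the censoring time, and put $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of
\[
O=\big(\tilde T,\ \Delta,\ (W_t)_{t\in\TT,\,t\le\tilde T}\big).
\]
Fix a horizon $t^*\ge1$ and a new cutoff $c'$, and put $\eps=|c'-c|$. The estimand is
\[
\theta=S(c')-S(c),\qquad S(v)=P(T^{[v]}>t^*).
\]
For a constant $L\ge1$ we assume the following.
\begin{enumerate}
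\item $C$ is independent of the potential outcomes, $G(t)=P(C>t)$ is continuous, and $G(t^*)>0$.
\item There is a positive measurable function $q(w;s)$ such that, for every $v>0$,
\[
P(T^{[v]}>t^*,\,W^{[v]}\in\cdot\,)=E\big[q\{B;\tau_v(B)\}\,I(B\in\cdot\,)\big].
\]
\item For all $s,w,w'$, we have $|\log q(0;s)|\le L$ and $|\log q(w;s)-\log q(w';s)|\le L\|w-w'\|$.
\end{enumerate}
Condition 1 is the censoring assumption of Cho, Hu and Ghosh (2019). For finite $m$, Condition 2 holds whenever $P(T^{(s)}>t^*,W^{(s)}\in\cdot\,)$ has a positive density for each $s$, as one sees by summing over $s$. For $m=\infty$ it is the form given by Girsanov's theorem. The scale of $B$ is a normalization, which we relax in Section 4.4.

Condition 3 is the continuity assumption of the design. For $m=1$ it is a Lipschitz condition on the functions $pS^{(0)}$ and $pS^{(1)}$ of Section 2. In general it allows prognosis to depend on the last reading and on the whole history, but gives each single earlier reading an influence of order $\delta$. It imposes no regularity in $s$. It is also preserved under mixtures, so unmeasured characteristics may drive the biomarker, the risk of failure and the response to treatment together.

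We put $N=nG(t^*)$ and assume $0<\eps\le\min(1,c/2)$ unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $c$ and $L$.

\section{Proposed Methodology}
\subsection{Path transformations}
We deform each observed path so that it first reaches the new cutoff at exactly the time at which the patient was in fact treated. The deformation is confined to short periods in which the path is near the cutoff, so by Condition 3 it barely changes prognosis. The patient is then weighted by the likelihood ratio of the deformation.

Such weights are related to the Malliavin weights used for barrier options (Gobet and Kohatsu-Higa, 2003), where the law of the process is known. Shifts that are slowed down to respect a hard constraint, with a triangular Jacobian, appear in statistical mechanics (Richthammer, 2007).

Call a bandwidth $h\in(0,1/4]$ \emph{admissible} if $h<\delta$ or $h\in\TT$. Set
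\[
a=\max(h,\delta),\quad \eta=h/\sqrt a,\quad K=\lfloor1/a\rfloor,\quad t_k=1-(K-k)a\quad(0\le k\le K).
\]
The tent functions $\Lambda_k(t)=(1-|t-t_k|/a)^+$, $1\le k\le K$, sum to one on $[t_1,1]$. Define
\[
\langle g,w\rangle=\frac1a\sum_{i=1}^K(g_{t_i}-g_{t_{i-1}})(w_{t_i}-w_{t_{i-1}}),\qquad Q(g,w)=\langle g,w\rangle+\tfrac12\langle g,g\rangle .
\]

\paragraph{The local weight.} Suppose $\eps\le\eta/2$. Let $\varphi(u)=\min\{1,(1+u)^+\}$ if $a>\delta$, and $\varphi(u)=(1-|u|)^+$ if $a=\delta$. Set $\varphi'=0$ at the kinks and at $+\infty$. Given a boundary $b$, and the set $J$ of all odd or of all even indices in $\{1,\ldots,K\}$, define
\begin{gather*}
Z_k=\sup_{t\in\TT:\,\Lambda_k(t)>0}\frac{w_t-b_t}{\Lambda_k(t)},\qquad I_k=I\{\tau_b(w)>t_{k-1}\},\qquad
g_J=(c'-c)\sum_{k\in J}I_k\,\varphi(Z_k/\eta)\Lambda_k,\\
\Psi_Jw=w+g_J,\qquad R_J(w)=e^{-Q(g_J,w)}\prod_{k\in J}\Big\{1+\frac{c'-c}{\eta}\,I_k\,\varphi'(Z_k/\eta)\Big\}.
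\end{gather*}
The number $Z_k$ acts as a scalar forcing variable for the period around $t_k$. Use $b=c$ for the odd indices and $b=c+(c'-c)\sum_{k\text{ odd}}\Lambda_k$ for the even indices, and put
\[
\Psi w=\Psi_{\rm even}(\Psi_{\rm odd}w),\qquad R(w)=R_{\rm odd}(w)\,R_{\rm even}(\Psi_{\rm odd}w).
\]

\paragraph{The weight for a large decrease.} Suppose $c'<c$ and $h\in\TT$. If $t_k<\tau_c(w)\le t_{k+1}$ with $1\le k<K$, let $g=-\eps(\Lambda_k+\Lambda_{k+1})$. Otherwise let $g=0$. Put
\[
\Psi w=w+g,\qquad R(w)=e^{-Q(g,w)}\,I\{\tau_{c'}(\Psi w)=\tau_c(w)>t_1\}.
\]

With either weight, the transformed response and the estimator are
\[
Y=\frac{I(\tilde T>t^*)}{G(t^*)}\{R(W)-1\},\qquad
\hat\theta=\hat S\;\frac{\sum_iI(\tilde T_i>t^*)\{R(W_i)-1\}}{\sum_iI(\tilde T_i>t^*)},
\]
where $\hat S$ is the Kaplan--Meier estimator of $P(T>t^*)$ and $0/0=0$. The weight is needed only for patients whose whole path is observed. No drift, hazard or regression function is fitted.

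\subsection{Minimax theory}
\begin{thm}
There are absolute constants $\kappa\in(0,1/2]$ and $M_0\ge1$ with the following property. Let $h$ be admissible. Use either the local weight with $\eps\le\kappa\eta$, and set $\Sigma=\eps^2/h$, or the weight for a large decrease, and set $\Sigma=\exp(M_0\eps^2/h)$. Under Conditions 1--3,
\[
|E(Y)-\theta|\lesssim\eps h+h^4,\qquad E(Y^2)\lesssim\frac{\Sigma}{G(t^*)},\qquad
E|\hat\theta-\theta|\lesssim\eps h+h^4+\sqrt{\Sigma/N}.
\]
\end{thm}

These bounds do not involve $m$. Our main result shows that they cannot be improved. For fixed $G$, let $\RR=\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|$. The infimum is over all estimators, which may use $G$, and the supremum is over all laws satisfying Conditions 1--3.

\begin{thm}
Uniformly in $n$, $G$, $m\in\{1,2,\ldots,\infty\}$ and $1/N\le\eps\le\min(1,c/2)$,
\[
\RR\asymp
\begin{cases}
\dfrac{\eps}{N^{1/3}}+\dfrac{\eps^2}{\sqrt m}+\eps^3 & \text{if } c'>c,\\[3mm]
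\dfrac{\eps^3}{\log(1+N^{1/3}\eps^2)}+\min\Big\{\dfrac{\eps^2}{\sqrt m},\dfrac{\eps}{m}\Big\} & \text{if } c'<c.
\end{cases}
\]
The estimator $\hat\theta$ with the bandwidth of Section 4.3 attains these rates.
\end{thm}

For $\eps\le N^{-1/3}$ both expressions have order $\eps N^{-1/3}$. The marginal effect $\theta/\eps$ therefore has minimax rate $N^{-1/3}$ for every $m$. The terms that remain as $N\to\infty$ measure the failure of identification.

\begin{corollary}
Consider pairs of laws that satisfy Conditions 1--3 with the same $G$ and give the same distribution of $O$. The supremum of the difference between their values of $\theta$ has order $\eps^2m^{-1/2}+\eps^3$ if $c'>c$, and order $\min(\eps^2m^{-1/2},\eps m^{-1})$ if $c'<c$. If $m=\infty$, then $S(c')$ is identified for every $c'\in(0,c)$.
\end{corollary}

The asymmetry has a simple cause. A brief upward fluctuation can trigger treatment in a patient whose history is otherwise low, and such patients show the effect of treating early. No fluctuation lets a patient stay above the cutoff untreated. Large brief fluctuations are rare, so a fixed decrease is estimable only at rate $1/\log N$.

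The next result shows that readings taken after treatment are indispensable. Let $\RR_{\rm pre}$ be the minimax risk among estimators that use only $\tilde T$, $\Delta$ and the readings up to and including the one that triggers treatment.

\begin{thm}
In the setting of Theorem 2, if $c'\le c+m^{-1/2}$, then
\[
\RR_{\rm pre}\gtrsim\eps\min\{1,\sqrt{m/N}\}.
\]
\end{thm}

The class covered includes RD estimators based on the first screen. It also includes pooled local linear estimators such as that of Ghosh and Wager (2025), when the forcing variable is switched off once treatment has started. For the marginal effect, all of these miss the optimal rate when $m\gg N^{1/3}$, and none is uniformly consistent when $m\gtrsim N$.

\subsection{Bandwidth selection}
If $c'<c$ and $\eps>\max(N^{-1/6},\sqrt\delta)$, use the weight for a large decrease with
\begin{equation}\label{eq:h2}
h_0=\max\Big\{\delta,\ \frac{M_0\eps^2}{\log(1+N^{1/3}\eps^2)}\Big\}.
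\end{equation}
Otherwise use the local weight with
\begin{equation}\label{eq:h1}
h_0=\max\{N^{-1/3},\ \eps\sqrt\delta/\kappa,\ \eps^2/\kappa^2\}.
\end{equation}
If $0<\delta<h_0$, obtain $h$ by rounding $h_0$ up to a multiple of $\delta$. Otherwise let $h=h_0$. If $h>1/4$, set $\hat\theta=0$. The censoring distribution enters the procedure only through the value of $N$ in this rule.

\subsection{Variance of the forcing variable}
Suppose that Condition 2 holds with $\sigma B$ in place of $B$, for an unknown $\sigma\in[1/2,2]$. The weights should then use $Q/\sigma^2$ in place of $Q$. If $m=\infty$, the quadratic variation of any complete path equals $\sigma^2$. If $3\le m<\infty$, let $\hat\sigma^2$ be the average of $(2W_{1-\delta}-W_{1-2\delta}-W_1)^2/(2\delta)$ over patients with $\tilde T>t^*$ and $\tau_c(W)\le1-2\delta$, truncated to $[1/4,4]$. If $m\le2$, or there are no such patients, let $\hat\sigma=1$.

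\begin{prop}
If $\kappa$ is small enough and $h\ge N^{-1/3}$, the risk bound of Theorem 1 for the local weight remains valid when $\sigma$ is estimated in this way.
\end{prop}

Hence the rates of Theorem 2 are attained without knowledge of $\sigma$ if $c'>c$, if $\eps\le\max(N^{-1/6},\sqrt\delta)$, or if $m=\infty$. In the remaining case the local weight with \eqref{eq:h1} loses at most a factor of order $\log(1+N^{1/3}\eps^2)$.

\section{Example: joint models with an unmeasured frailty}
Let $U$ be an unobserved variable or process, independent of a Brownian motion $B^*$ on $[0,t^*]$. Suppose that
\[
dW^{(s)}_t=\mu(t,W^{(s)}_t;s,U)\,dt+dB^*_t .
\]
Let $T^{(s)}$ be the time at which $\int_0^t\lambda(u,W^{(s)}_u;s,U)\,du$ reaches an independent unit exponential variable. For $t<s$, the drift $\mu$ and the hazard $\lambda\ge0$ equal their values at $s=\infty$.

\begin{prop}
Suppose that $\mu(t,x;s,U)$ is continuous in $(t,x)$ and continuously differentiable off $t=s$. Suppose that $\mu$, $\partial_t\mu$, $\partial_x\mu$ and $\lambda$ are bounded, and that $\partial_x\mu$ and $\lambda$ are Lipschitz in $x$, all uniformly in the other arguments. Then Conditions 2 and 3 hold for every $m\le\infty$, with one constant $L$.
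\end{prop}

The functions $\mu$ and $\lambda$ and the law of $U$ are unknown, and the observed process need not be Markov. Treatment may change the hazard at once and the drift gradually, by amounts that depend on $U$.

\section{Conclusion}
We have found the minimax risk for the effect of moving a cutoff that is applied at every visit. Frequent monitoring destroys the usual RD contrast, but the readings on both sides of the treatment time restore the full rate and permit extrapolation that a single visit does not.

The results depend on Condition 3, which is a substantive assumption when $m$ is large. It excludes a jump in the drift at the moment of treatment, and it excludes treatment effects that depend strongly on the triggering reading itself. Some such restriction is necessary: if $\|\cdot\|$ is replaced by the supremum norm, the risk at $m=\infty$ is at least of order $\eps$ for every $n$ (see the remark after Lemma 4). The model also excludes independent measurement error of fixed size as $m\to\infty$. We have not determined the rates with such error, with higher-order smoothness, or with censoring that depends on the biomarker. The constants in the bandwidth rule are not optimized, and we have not studied numerical performance.

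\appendix
\section*{Supplementary Materials}
Throughout, $\xi$ is a standard normal variable and $M$ is a constant that may change from line to line. Put $\bar q(w)=\exp(L+2L\|w\|_\infty)$. Condition 3 gives $1/\bar q\le q\le\bar q$, so $S(c)\gtrsim1$. Inside expectations over $B$, we write $\tau_v$ for $\tau_v(B)$.

We often use the following \emph{overshoot bound}. Consider a centered Gaussian walk with step variance $\delta$. Given the past, and given that the next step crosses a specified level, the excess over that level is stochastically at most $\sqrt\delta|\xi|$. This holds because the normal law has an increasing hazard rate. For Brownian motion the excess is zero.

\section{Proof of the upper bounds}
\begin{lemma}
Let $f\ge0$ be measurable.

(a) For the local weight, let $b^*=c+(c'-c)\sum_k\Lambda_k$. Then $\tau_{b^*}(\Psi w)=\tau_c(w)$ for every $w$, and $E\{f(\Psi B)R(B)\}=Ef(B)$.

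(b) For the weight for a large decrease, $E\{f(\Psi B)R(B)\}=E\{f(B);\tau_{c'}>t_1\}$.
\end{lemma}
\begin{proof}
(a) It suffices to treat one stage and then compose the two. Let $b'=b+(c'-c)\sum_{k\in J}\Lambda_k$. Since $\eps\le\eta/2$, the map $z\mapsto z+(c'-c)\{\varphi(z/\eta)-1\}$ is strictly increasing, and it fixes $0$. We claim that at each visit $t\le\tau_b(w)$, we have $(\Psi_Jw)_t\ge b'_t$ if and only if $w_t\ge b_t$.

This is clear if all $\Lambda_k$ with $k\in J$ vanish at $t$. Otherwise exactly one is positive, its $I_k$ equals one, and
\[
(\Psi_Jw-b')_t=(w-b)_t+(c'-c)\{\varphi(Z_k/\eta)-1\}\Lambda_k(t).
\]
If $Z_k<0$, both differences are negative, because $(w-b)_t\le Z_k\Lambda_k(t)$. If $Z_k\ge0$ and $a>\delta$, they are equal. If $Z_k\ge0$ and $a=\delta$, then $t=t_k$ and $(w-b)_t=Z_k$, so both are nonnegative. Hence $\tau_{b'}(\Psi_Jw)=\tau_b(w)$.

For $k\in J$ let $\xi_k=\langle\Lambda_k,B\rangle/\langle\Lambda_k,\Lambda_k\rangle$. These tents are orthogonal, and ${\rm Cov}(B_t,\langle\Lambda_k,B\rangle)=\Lambda_k(t)$. So the $\xi_k$ are independent centered normal variables with variances $1/\langle\Lambda_k,\Lambda_k\rangle$, and they are independent of $B^\circ=B-\sum_{k\in J}\xi_k\Lambda_k$.

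Condition on $B^\circ$. Then $Z_k=Z_k(B^\circ)+\xi_k$, and $I_k$ depends only on the $\xi_j$ with $j<k$. Thus $\Psi_J$ acts by
\[
\xi_k\mapsto\xi_k+(c'-c)I_k\varphi(Z_k/\eta).
\]
Given the earlier coordinates, this is an increasing piecewise linear bijection of the line; it is a translation if $Z_k=\infty$. Change variables one coordinate at a time. The product in $R_J$ is the Jacobian, and $e^{-Q}$ is the ratio of the normal densities.

(b) Let $g=-\eps(\Lambda_k+\Lambda_{k+1})$ with $1\le k<K$. The Cameron--Martin formula gives
\[
E\{f(B);\tau_{c'}(B)\in(t_k,t_{k+1}]\}=E\{f(B+g)e^{-Q(g,B)};\tau_{c'}(B+g)\in(t_k,t_{k+1}]\}.
\]
We have $g\ge-\eps$, with equality on $[t_k,t_{k+1}]$. So $\tau_c(B)=\tau_{c'}(B+g)$ on the event on the right, and that event equals $\{\tau_c(B)\in(t_k,t_{k+1}],\,R(B)>0\}$. Also $\{\tau_{c'}=\infty\}=\{\tau_c=\infty,\,R(B)>0\}$, and on this event $\Psi B=B$ and $R(B)=1$. Summing proves (b).
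\end{proof}

We next control the time spent near the cutoff before treatment. For $r\in\{2,16\}$, put
\begin{gather*}
y_i=\frac{c-w_{t_i}}{\sqrt a},\qquad \omega_i=\max_{t_{i-1}\le t\le t_i}\frac{|w_t-w_{t_{i-1}}|}{\sqrt a},\qquad j_r=\min\{i\ge0:y_i\le-r\},\\
A_r(w)=\sum_{i=1}^{K\wedge(j_r+1)}(r+3\omega_i)^2\,I(y_{i-1}\le r+3\omega_i).
\end{gather*}
A perturbation of size $2\sqrt a$ changes each $y_i$ by at most $2$ and each $\omega_i$ by at most $4$. Therefore
\begin{equation}\label{eq:compare}
A_2(w)\le A_{16}(w')\quad\text{whenever }\|w-w'\|_\infty\le2\sqrt a .
\end{equation}
Call $k$ \emph{active} for $w$ if $\tau_c(w)>t_{k-1}$ and $w_t\ge c-2\sqrt a$ at some visit with $|t-t_k|\le a$. Let $\Omega_k=2+\omega_k+\omega_{k+1}$, with $\omega_{K+1}=0$. Then
\begin{equation}\label{eq:active}
|\langle\Lambda_k,w\rangle|\le\Omega_k/\sqrt a,\qquad \sum_{k\text{ active}}\Omega_k^2\le2A_2(w).
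\end{equation}
The first bound is immediate. For the second, an active $k$ satisfies $k\le j_2$, $y_{k-1}\le\Omega_k$ and $y_k\le\Omega_k+\omega_k$. Choose $i\in\{k,k+1\}$ with the larger $\omega_i$, taking $i=k$ in a tie. The $i$th term of $A_2$ is then present and is at least $\Omega_k^2$. Each $i$ is chosen at most twice. In particular, there are at most $A_2$ active indices.

If $a=\delta$, let $\EE$ be the set of paths with $\tau_c(w)>t_{k-1}$ and $|w_{t_k}-c|\le\eta$ for some $k$. If $a>\delta$, let $\EE$ be the set of all paths.

\begin{lemma}
For an absolute constant $\gamma\in(0,1)$,
\[
E\{\bar q(B)e^{\gamma A_2(B)}\}\lesssim1,\qquad E\{\bar q(B)e^{\gamma A_2(B)};B\in\EE\}\lesssim\eta/\sqrt a .
\]
\end{lemma}
\begin{proof}
Under the law of $B$, the $y_i$ form a walk with standard normal steps, which we continue beyond $K$. Let $j=j_{16}$ and $\Gamma=\sum_{i<j}e^{-y_i^+}$. The conditional mean increment of $e^{-y_i}$ is $(\sqrt e-1)e^{-y_i}$. From any starting point above $-16$, optional stopping and the overshoot bound give, for every $l$,
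\[
(\sqrt e-1)\,E\sum_{i<j\wedge l}e^{-y_i}\le Ee^{-y_{j\wedge l}}\le e^{16}Ee^{|\xi|}.
\]
So $E\Gamma\le M_1$ from every starting point, for an absolute constant $M_1$. Each term of $\Gamma$ is at most one. Markov's inequality and the strong Markov property then give $P\{\Gamma>l(2M_1+1)\}\le2^{-l}$, as in Khas'minskii (1959).

The variables $V_i=16+3\omega_i$ are independent of the path up to $t_{i-1}$ and have uniformly sub-Gaussian tails. For small $\gamma_0>0$,
\[
\ell(y):=\log E\exp\{2\gamma_0V_1^2I(y\le V_1)\}\le2\gamma_0e^{-y^+}E\big(V_1^2e^{2\gamma_0V_1^2+V_1}\big)\le M\gamma_0e^{-y^+}.
\]
Successive conditioning shows that $\exp\{2\gamma_0A_{16}-\sum_{i\le K\wedge(j+1)}\ell(y_{i-1})\}$ has mean one. By the Cauchy--Schwarz inequality,
\[
(Ee^{\gamma_0A_{16}})^2\le Ee^{M\gamma_0(1+\Gamma)}\le M
\]
if $\gamma_0$ is small enough. With $\gamma=\gamma_0/6$, a second application gives $E\{\bar q(B)e^{3\gamma A_{16}}\}\lesssim1$. By \eqref{eq:compare} this proves the first claim. It also proves the second when $a>\delta$, since then $\eta=\sqrt a$.

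Now let $a=\delta$. Fix $k$, and fix all readings except the one at $t_k$, in such a way that $\tau_c>t_{k-1}$. Let $w$ and $w'$ be two completions with $|w_{t_k}-c|\le\eta$ and $|w'_{t_k}-c|\le\sqrt\delta$. The index $k$ is active for $w'$. By \eqref{eq:compare} and \eqref{eq:active}, the ratio of the densities of $B$ at $w$ and $w'$ is
\[
e^{-Q(w-w',w')}\le e^{2\Omega_k(w')}\le Me^{\gamma A_{16}(w')}.
\]
Also $A_2(w)\le A_{16}(w')$ and $\bar q(w)\lesssim\bar q(w')$. Integrate over $w_{t_k}$, average over $w'_{t_k}$, and integrate over the other readings. This gives
\[
E\{\bar qe^{\gamma A_2};\tau_c>t_{k-1},|B_{t_k}-c|\le\eta\}\lesssim\frac{\eta}{\sqrt\delta}\,E\{\bar qe^{2\gamma A_{16}};k\text{ active}\}.
\]
Sum over $k$, using that the number of active indices is at most $A_{16}\le e^{\gamma A_{16}}/\gamma$.
\end{proof}

The last reading has influence of order one in Condition 3, so we must show that it is rarely moved. We use the standard device of reversing a segment of the walk (see, for example, Denisov and Wachtel, 2015).

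\begin{lemma}
(a) Let $t\in\TT$ with $t\ge1/2$, let $y>0$ with $y\ge\sqrt\delta$, and let $\mathcal I$ be an interval. Then
\[
E\Big\{e^{2L\max_{u\le t}|B_u|};\ B_t\in\mathcal I,\ \max_{u\le t}B_u\le B_t+y\Big\}\lesssim|\mathcal I|\,y .
\]
(b) Let $H_v=\{w:\max_{t\le1-a}w_t\le v+\sqrt a,\ \max_{t\ge1-a}w_t\ge v-3\sqrt a\}$. If $a\le1/2$, then $E\{\bar q(B);B\in H_v\}\lesssim a$ for every $v$.
\end{lemma}
\begin{proof}
(a) For a visit $t'\ge1/4$, the bridge $B_u-uB_{t'}/t'$ is independent of $B_{t'}$. The density of $B_{t'}$ at $z$, multiplied by $e^{2L|z|}$, is bounded. Hence
\begin{equation}\label{eq:bridge}
E\{e^{2L\max_{u\le t'}|B_u|};B_{t'}\in\mathcal I\}\lesssim|\mathcal I|.
\end{equation}
This proves (a) if $y\ge1/2$. Otherwise $\delta<1/4$, and there is a visit $t'\in[t/2,2t/3]$. The reversed walk $X_u=B_{t-u}-B_t$, $u\le t-t'$, is independent of the path up to $t'$. Condition on $X$ and apply \eqref{eq:bridge}. It remains to show that
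\[
E\{e^{4L\max|X|};\max X\le y\}\lesssim y,
\]
where the maxima are over $[0,t-t']$ and $1/6\le t-t'\le1/2$.

Continue $X$ for all times. Let $\rho$ be its exit time from $[-1,y]$, and let $\pi$ be the probability that it exits below. Wald's identities and the overshoot bound give $\pi\le y+\sqrt\delta\le2y$ and $E\rho=EX_\rho^2\le M(y^2+\pi)\le My$. On $\{\max X\le y\}$ there are two possibilities. If $X$ stays in $[-1,y]$, the integrand is bounded, and the probability is at most $6E\rho$. If $X$ exits below, the contribution is $\lesssim\pi$ by the overshoot bound and the strong Markov property.

(b) Condition on the increments after $1-a$. On $H_v$, the value $B_{1-a}$ lies in an interval of length $y=(4+\omega_K)\sqrt a$ and is within $y$ of the running maximum. Part (a) gives the bound $Ma\,E\{(4+\omega_K)^2e^{2L\omega_K}\}\lesssim a$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
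By Conditions 1 and 2,
\[
E(Y)=E\{q(B;\tau_c)R(B)\}-S(c),\qquad G(t^*)E(Y^2)=E[q(B;\tau_c)\{R(B)-1\}^2].
\]
By Lemma 1, $E\{q(\Psi B;\tau_c)R(B)\}$ equals $Eq(B;\tau_{b^*})$ for the local weight and $E\{q(B;\tau_{c'});\tau_{c'}>t_1\}$ for the other weight. For the local weight with $a=\delta$, this is exactly $S(c')$. In the other cases $a=h$ and $t_1<2h$, and it differs from $S(c')$ by at most
\[
E\Big\{\bar q(B);\max_{t\le2h}B_t\ge c/2\Big\}\lesssim e^{-c^2/(32h)}\lesssim h^4 .
\]
Write $g=\Psi w-w=\sum_k\alpha_k\Lambda_k$. Then $|\alpha_k|\le\eps$, so $\|g\|_\infty\le\eps$ and $\|g\|\le2\eps$. Also $\|g\|\le|\alpha_K|+a\sum_k|\alpha_k|$. Condition 3 gives $|q(\Psi w;s)-q(w;s)|\lesssim\bar q(\Psi w)\|g\|$. Therefore
\begin{equation}\label{eq:bias}
|E(Y)-\theta|\lesssim h^4+E\Big\{\bar q(\Psi B)R(B)\,a\sum_k|\alpha_k|\Big\}+\eps\,E\{\bar q(\Psi B)R(B);\alpha_K\ne0\}.
\end{equation}

\emph{The local weight.} By the proof of Lemma 1, $I_k=I\{\tau_c(w)>t_{k-1}\}$ in both stages. In the second stage, the difference between path and boundary is within $\eps$ of $w-c$. So an inactive $k$ has $I_k=0$ or $Z_k<-\eta$. It then has $\alpha_k=0$ and Jacobian factor one. If $a=\delta$, then $Z_k=w_{t_k}-c$ in both stages, so $g=0$ and $R=1$ off $\EE$.

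The two exponential factors of $R$ multiply to $e^{-Q(g,w)}$. Using \eqref{eq:active} and $\langle g,g\rangle\le4\sum_k\alpha_k^2/a$, we obtain, with $M$ absolute,
\begin{equation}\label{eq:logR}
\sum_k|\alpha_k|\le\eps A_2I_\EE,\qquad |Q(g,w)|\le M\frac{\eps}{\sqrt a}A_2I_\EE,\qquad |\log R|\le M\frac{\eps}{\eta}A_2I_\EE .
\end{equation}
Choose $\kappa\le1/2$ with $4M\kappa\le\gamma$. Since $|R-1|\le|\log R|e^{|\log R|}$ and $\eta\sqrt a=h$, Lemma 2 gives
\[
G(t^*)E(Y^2)\lesssim(\eps/\eta)^2\,\eta/\sqrt a=\eps^2/h.
\]
In the same way, the middle term of \eqref{eq:bias} is $\lesssim a\eps\,\eta/\sqrt a=\eps h$.

Suppose that $\alpha_K\ne0$. If $a>\delta$, then $K$ is active, so $\Psi w\in H_c$. If $a=\delta$, then $|(\Psi w)_1-c|\le2\eta$ and $\max\Psi w\le(\Psi w)_1+4\sqrt\delta$. Lemma 1(a), followed by Lemma 3(b) or 3(a) respectively, bounds the last term of \eqref{eq:bias} by $M\eps a$ or $M\eps\eta\sqrt\delta$. Each of these equals $M\eps h$.

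\emph{The weight for a large decrease.} Here $a=h$ and $\sum_k|\alpha_k|\le2\eps$. If $\alpha_K\ne0$ and $R>0$, then $\Psi w\in H_{c'}$. So Lemmas 1(b) and 3(b) bound the last two terms of \eqref{eq:bias} by $M\eps h$. When $g\ne0$, both indices in its definition are active. Then \eqref{eq:active} gives
\[
R^2\le\exp(4\eps\sqrt{A_2/h})\le\exp\{\gamma A_2+4\eps^2/(\gamma h)\},
\]
which also holds when $g=0$. Lemma 2 gives the bound on $E(Y^2)$, with $M_0=4/\gamma$.

\emph{The estimator.} Write $S=S(c)$ and $\vartheta=E\{R(W)-1\mid T>t^*\}$. Then $E(Y)=S\vartheta$ and $E[\{R(W)-1\}^2\mid T>t^*]\lesssim\Sigma$. Write $\hat\theta=\hat S\hat\vartheta$. The number $n^*$ of patients with $\tilde T>t^*$ is binomial with mean $NS\asymp N$. Given who they are, their paths are independent with the law of $W$ given $T>t^*$. Hence
\[
E(\hat\vartheta-\vartheta)^2\lesssim\Sigma\,E\{1/(n^*+1)\}\lesssim\Sigma/N.
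\]
Let $n(u)$ be the number at risk at time $u$, let $\hat S(u)$ be the Kaplan--Meier curve, and let $\mathcal M$ be the martingale of observed failures. On $\{n^*>0\}$ we have (Fleming and Harrington, 1991, Section 3.2)
\[
1-\frac{\hat S}{S}=\int_0^{t^*}\frac{\hat S(u-)}{P(T>u)}\,\frac{I\{n(u)>0\}}{n(u)}\,d\mathcal M(u).
\]
Here $E[I\{n(u)>0\}/n(u)]\le2/(NS)$, and the cumulative hazard at $t^*$ is at most $\log(1/S)$. So the integral has second moment $\lesssim1/N$. Since $P(n^*=0)\le e^{-NS}$, we get $E(\hat S-S)^2\lesssim1/N$. The last claim follows from $|\hat\theta-S\vartheta|\le|\hat\vartheta-\vartheta|+|\vartheta||\hat S-S|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem 2]
Put $x=N^{1/3}\eps^2$. Under either rule, $h_0\le h\le2h_0$ and $h^3\lesssim\eps$; this uses $\eps\ge1/N$ for \eqref{eq:h1} and $h\lesssim\eps^2$ for \eqref{eq:h2}. Under \eqref{eq:h1} we have $\eps\le\kappa\eta$ and $\Sigma/N\le(\eps h)^2$. Under \eqref{eq:h2} we have $x>1$ and
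\[
\Sigma/N\le\eps^6(1+x)/x^3\lesssim(\eps h)^2.
\]
So Theorem 1 bounds the risk by $M\eps h_0$ if $h\le1/4$. If $h>1/4$, the same bound holds because $\eps h\gtrsim h^4\gtrsim1\ge|\theta|$.

This is the stated rate when $c'>c$ and when \eqref{eq:h2} is used. In the remaining case $c'<c$, and $x\le1$ or $\eps^2\le\delta$. Let $\varrho=\min(\eps^2\sqrt\delta,\eps\delta)$. Then
\[
\eps N^{-1/3}\le\eps^3/\log(1+x),\qquad \eps^3\le\eps N^{-1/3}+\varrho,\qquad \eps^2\sqrt\delta\le\eps^3+\varrho,
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition 1]
With $Q/\sigma^2$ in place of $Q$, Lemma 1 holds for $\sigma B$. In Lemmas 2 and 3 and Theorem 1 only the constants change, uniformly in $\sigma\in[1/2,2]$. It remains to bound the effect of using $\hat\sigma$ when $m<\infty$.

Let $m\ge3$. Condition on $\tilde T>t^*$ and on all readings other than $W_{1-\delta}$, with $\tau_c(W)\le1-2\delta$. The treatment time is then fixed. So $X=(2W_{1-\delta}-W_{1-2\delta}-W_1)/\sqrt{2\delta}$ has density proportional to $\exp\{-z^2/(2\sigma^2)+l(z)\}$, where $|l'|\le L\delta^{3/2}$. Its fourth moment is bounded, and integration by parts gives $EX^2=\sigma^2[1+E\{Xl'(X)\}]$. The number of patients used has mean $\asymp N$. Thus
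\[
E(\hat\sigma^{-2}-\sigma^{-2})^2\lesssim\delta^3+1/N\le2a^3.
\]
This bound is trivial for $m\le2$.

By \eqref{eq:logR}, replacing $\sigma$ by $\hat\sigma$ changes $R$ by at most $|\hat\sigma^{-2}-\sigma^{-2}|F$, where $F=M\eps a^{-1/2}A_2e^{M\kappa A_2}I_\EE$. Let $\bar F$ be the average of $F$ over patients with $\tilde T>t^*$. For small $\kappa$, Lemma 2 and $Nh\ge1$ give
\[
E\bar F^2\lesssim\frac{\eps^2h^2}{a^3}+\frac{\eps^2h}{a^2N}\lesssim\frac{\eps^2h^2}{a^3}.
\]
By the Cauchy--Schwarz inequality, the additional risk is $\lesssim\eps h$.
\end{proof}

\section{Proof of the lower bounds}
We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

\begin{lemma}
Let $f(w;s)\in[-1,1]$ be measurable and $1$-Lipschitz in $w$ for $\|\cdot\|$. Put $D_f=|Ef(B;\tau_{c'})-Ef(B;\tau_c)|$ and $V_f=Ef(B;\tau_c)^2$. Then
\[
\RR\gtrsim D_f\min\{1,(NV_f)^{-1/2}\}.
\]
The same bound holds for $\RR_{\rm pre}$ if, in $V_f$, we replace $f(B;\tau_c)$ by its conditional expectation given the path stopped at $\tau_c$. If $V_f=0$, two laws in the model give the same distribution of $O$ and values of $\theta$ that differ by $D_f/4$.
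\end{lemma}
\begin{proof}
Let $\beta=\frac18\min\{1,(NV_f)^{-1/2}\}$ and $q_\pm=\frac12\pm\beta f$. Take $W^{(s)}=B$ for all $s$. With an independent uniform variable $U$, let $T^{(s)}=t^*+1$ if $U\le q_\pm(B;s)$, and $T^{(s)}=t^*$ otherwise. Treatment does not affect the past, and Condition 2 holds with $q=q_\pm$. Condition 3 holds with $L=1$, because $3/8\le q_\pm\le5/8$.

Almost surely, $O$ is a function of $B$, $C$ and $T\,I(C>t^*)$. So the Kullback--Leibler divergence between the two samples is at most
\[
N\,E\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le18N\beta^2V_f\le\frac12 ,
\]
where $q_\pm$ is evaluated at $(B;\tau_c)$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\theta$ differ by $2\beta D_f$. This proves the first and last claims. For $\RR_{\rm pre}$, repeat the calculation with the stopped path in place of $B$.
\end{proof}

\noindent\emph{Remark.} The proof applies to any norm. For the supremum norm and $m=\infty$, the function $f=I(s\le1)\min(1,|w_s-c|)$ has $V_f=0$ and $D_f\asymp\eps$, which gives the claim in Section 6.

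\medskip
Let $t^\circ$ be the first visit in $[1/2,1]$, so that $t^\circ\le2/3$ if $m\ge2$. For $c/2\le v\le3c/2$ we have $P(\tau_v\le t^\circ)\ge P(B_{t^\circ}\ge v)\gtrsim1$. The overshoot bound then gives
\begin{equation}\label{eq:small}
P(\tau_v\le t^\circ,\ B_{\tau_v}-v\le y)\gtrsim\min(1,y/\sqrt\delta)\qquad(y>0).
\end{equation}
Let $c_-=\min(c,c')$, $c_+=\max(c,c')$ and $\bar\eps=\max(\eps,\sqrt\delta)$.

In the rest of this section, $a>0$ is a visit time with $a=\delta$ or $a\le1/4$. For a nonincreasing $a$-Lipschitz function $\psi$ with $|\psi|\le1$, define
\begin{equation}\label{eq:f}
f(w;s)=I(s\le t^\circ)\,\psi\Big(\frac1a\int_{[s,s+a)}w_t\,d\nu(t)-c\Big).
\end{equation}
This $f$ is allowed in Lemma 4. By the strong Markov property, the conditional expectation of $f(B;\tau_v)$ given the path stopped at $\tau_v$ is $I(\tau_v\le t^\circ)\chi(B_{\tau_v})$, where
\[
\chi(u)=E\psi(u-c+\zeta).
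\]
Here $\zeta$ is a centered normal variable with variance at most $a$, and $\zeta=0$ if $a=\delta$.

\begin{lemma}
If $f$ is given by \eqref{eq:f} and $\chi(c_-+\bar\eps)\ge0$, then
\[
D_f\gtrsim(\eps/\bar\eps)\{\chi(c_-+\eps/2)-\chi(c_-+\bar\eps)\}.
\]
\end{lemma}
\begin{proof}
Let $X_\pm=I(\tau_{c_\pm}\le t^\circ)\chi(B_{\tau_{c_\pm}})$. If the two passage times differ, then $B_{\tau_{c_-}}<c_+\le c_-+\bar\eps$. Since $\chi$ is nonincreasing and $\chi(c_-+\bar\eps)\ge0$, it follows that $X_-\ge X_+$ on every path.

By \eqref{eq:small}, the event $\{\tau_{c_-}\le t^\circ,\ B_{\tau_{c_-}}\le c_-+\eps/2\}$ has probability $\gtrsim\eps/\bar\eps$. On this event $X_-\ge\chi(c_-+\eps/2)$. If $\eps\ge\sqrt\delta$, then $X_+\le\chi(c_-+\bar\eps)$ always. If $\eps<\sqrt\delta$, the same holds on this event when $\tau_{c_-}=t^\circ$ or the next increment is at least $\sqrt\delta$. That has conditional probability at least $P(\xi\ge1)$.
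\end{proof}

\begin{proof}[Proof of the lower bound in Theorem 2]
\emph{Step 1: the unidentified part of an increase.} Let $c'>c$, and take
\[
f(w;s)=\min\Big\{1,\int_{t<s}(w_t-c)^+\,d\nu(t)\Big\}.
\]
Then $V_f=0$. Apply \eqref{eq:small} with $v=c+\eps/3$ and $y=\eps/3$. With conditional probability bounded below, the path then moves by less than $\eps/6$ over the visits in $[\tau_v,\tau_v+\eps^2/4]$. These visits have $\nu$-measure at least $\max(\delta,\eps^2/4)$. They precede $\tau_{c'}$, and the path exceeds $c+\eps/6$ at each of them. Hence
\[
\RR\gtrsim D_f\gtrsim\min(1,\eps/\sqrt\delta)\,\eps\max(\delta,\eps^2)\asymp\eps^2\sqrt\delta+\eps^3 .
\]

\emph{Step 2: the unidentified part of a decrease.} Let $c'<c$ and $m<\infty$. From here on, use \eqref{eq:f} with
\[
\psi(u)=\min\{1,a(z-u)^+\}.
\]
For $a=\delta$ and $z=0$ we have $V_f=0$, $\chi(c_-+\eps/2)=\delta\eps/2$ and $\chi(c_-+\bar\eps)=0$. Lemmas 4 and 5 give
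\begin{equation}\label{eq:floor}
\RR\gtrsim\delta\eps^2/\bar\eps=\min(\eps^2\sqrt\delta,\eps\delta).
\end{equation}
By Step 1, \eqref{eq:floor} also holds when $c'>c$.

\emph{Step 3: the statistical error.} Put $x=N^{1/3}\eps^2$ and $h=\eps^2/\{100\log(1+x)\}$. Then $h\ge N^{-1/3}/100$. Moreover $h\le N^{-1/3}/64$ if $x\le1$, and $h\le\eps^2/64$ if $x>1$. Since $N\ge1$, in both cases $h\le1/64$. If $x>1$ and $c'>c$, then $\eps N^{-1/3}\le\eps^3$ and Step 1 suffices. In all other cases it remains to prove that $\RR\gtrsim\eps h$.

(i) Suppose that $h<\delta$, and put $\eta=h/\sqrt\delta<\sqrt\delta$. If $\eps>\eta/4$, then $\eps h\le4\min(\eps^2\sqrt\delta,\eps\delta)$, and \eqref{eq:floor} applies. Otherwise $\eps^2<\eta^2<h$, so $x\le1$. Take $a=\delta$ and $z=\eta$. Then
\[
\chi(c_-+\eps/2)\ge\delta(\eta-\eps/2),\qquad 0\le\chi(c_-+\bar\eps)\le\delta\eps .
\]
Lemma 5 gives $D_f\gtrsim(\eps/\sqrt\delta)\delta\eta=\eps h$. Lemma 2 gives $V_f\le\delta^2\eta^2P(B\in\EE)\lesssim h^3\le1/N$.

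(ii) Suppose that $h\ge\delta$ and $x\le1$. Let $a$ be the largest visit time not exceeding $h$, so that $a\ge h/2$, and take $z=2N^{-1/6}$. Both $\bar\eps$ and $\sqrt a$ are at most $z/2$, and $\psi$ has slope $-a$ on $[-z,z]$. Restricting to $|\zeta|\le z/2$ shows that $\chi(c_-+\eps/2)-\chi(c_-+\bar\eps)\gtrsim a\bar\eps$. So $D_f\gtrsim\eps h$. Also $V_f\le a^2E(z+|\zeta|)^2\lesssim1/N$.

(iii) Suppose that $h\ge\delta$, $x>1$ and $c'<c$. Take the same $a$, and $z=-\eps/4$. Now $\bar\eps=\eps$ and $\sqrt a\le\eps/8$. On $|\zeta|\le\eps/8$ we have $\psi(\zeta-\eps/2)-\psi(\zeta)\ge a\eps/8$. So $D_f\gtrsim\eps h$. Finally,
\[
V_f\le a^2E\{(|\zeta|-\eps/4)^+\}^2\le a^3e^{-\eps^2/(32a)}\le\eps^6(1+x)^{-3}\le1/N .
\]
In each case Lemma 4 gives $\RR\gtrsim\eps h$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The functions in Steps 1 and 2 have $V_f=0$, so Lemma 4 gives the lower bounds. For two laws with the same distribution of $O$, the difference in $\theta$ is at most $2\RR$ for every $n$. Letting $n\to\infty$ in Theorem 2 gives the upper bounds.

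The bias bound for a large decrease used $\eps\le\min(1,c/2)$ only to bound $\|g\|$ and to keep $c'$ away from zero. It therefore holds for every fixed $c'\in(0,c)$, with a constant that depends on $c'$. If $m=\infty$, we may let $h\to0$ and obtain $\theta=\lim E(Y)$. Both $G(t^*)$ and $S(c)$ are identified under Condition 1.
\end{proof}

\begin{proof}[Proof of Theorem 3]
For $m\le3$, Theorem 2 gives $\RR_{\rm pre}\ge\RR\gtrsim\eps N^{-1/3}$, which suffices. For $m\ge4$, let $a\ge1/8$ be the largest visit time not exceeding $1/4$. In \eqref{eq:f}, let $\psi(u)$ be $a$ times the truncation of $\sqrt\delta-u$ to $[-4,4]$.

By symmetry $\chi(c+\sqrt\delta)=0$. The hypothesis on $c'$ gives $c_-+\bar\eps\le c+\sqrt\delta$, so Lemma 5 applies. Restricting to $|\zeta|\le1$, where the truncation has no effect, gives $D_f\gtrsim\eps$. Since $\chi$ is $a$-Lipschitz, the overshoot bound gives
\[
E\{\chi(B_{\tau_c})^2;\tau_c\le t^\circ\}\lesssim\delta .
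\]
The second claim of Lemma 4 completes the proof.
\end{proof}

\section{Verification of the conditions for joint models}
\begin{proof}[Proof of Proposition 2]
Given $U$, the process under the cutoff $v$ solves the equation of Section 5 with $s=\tau_v$, and its drift is bounded and adapted. By Girsanov's theorem, its law on $\{T^{[v]}>t^*\}$ has density
\[
\exp\Big\{\int_0^{t^*}\mu\,dx_t-\int_0^{t^*}(\mu^2/2+\lambda)\,dt\Big\}
\]
with respect to Wiener measure. Let $\Phi(t,x)=\int_0^x\mu(t,z;s,U)\,dz$. Apply It\^o's formula to $\Phi$ before and after $\tau_v$. The boundary terms at $\tau_v$ cancel, because $\mu$ is continuous at $t=s$. So the exponent equals $\ell(x;\tau_v,U)$, where
\[
\ell(x;s,U)=\Phi(t^*,x_{t^*})-\int_0^{t^*}\Big(\partial_t\Phi+\tfrac12\partial_x\mu+\tfrac12\mu^2+\lambda\Big)(t,x_t)\,dt .
\]
For a constant $M$ depending only on $t^*$ and the assumed bounds, $|\ell(0;s,U)|\le M$ and
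\[
|\ell(x;s,U)-\ell(x';s,U)|\le M\Big(|x_{t^*}-x'_{t^*}|+\int_0^{t^*}|x_t-x'_t|\,dt\Big).
\]
Let $\bar w$ be the linear interpolation of the readings $w$, held constant after time $1$. A Brownian motion on $[0,t^*]$ can be written as $\bar B+B'$, where $B'$ is independent of the readings $B$. Since $\tau_v$ depends only on the readings, Condition 2 holds with
\[
q(w;s)=E\exp\{\ell(\bar w+B';s,U)\}.
\]
We have $|\bar w_{t^*}|+\int_0^{t^*}|\bar w_t|\,dt\le t^*\|w\|$. So replacing $w$ by $w'$ changes the exponent, and hence $\log q$, by at most $Mt^*\|w-w'\|$. Finally, $\sup|B'|$ is at most twice the supremum of the absolute value of the Brownian motion. This bounds $|\log q(0;s)|$ uniformly in $m$ and $s$.
\end{proof}

\end{document}
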